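# Smoothed Space Bounds for Zero-Error Comparison-Based Quantile Summaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantile summary of $N$ observations is *zero-error* if its answers are within $\epsilon N$ ranks of the truth for every input and every outcome of its coins. Greenwald and Khanna meet this requirement with $O(\frac1\epsilon\log(\epsilon N))$ stored observations.

We determine how far comparison-based zero-error summaries can improve on this bound when an adversarial input is randomly perturbed. Let $\epsilon\le 1/16$ and $\epsilon N\ge2$. If the input is shuffled within each of $B$ equal blocks, the optimal expected space is $\Theta(\frac1\epsilon\log\min\{2B,\epsilon N\})$. If values in $[0,1]$ receive uniform noise of width $\sigma\le\epsilon^2$, it is $\Theta(\frac1\epsilon\log\min\{1/\sigma,\epsilon N\})$. The lower bounds use a distribution that does not depend on the algorithm. They also extend the $\Omega(\frac1\epsilon\log(\epsilon N))$ bound, known for deterministic summaries, to the expected space of zero-error randomized ones.

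Finally, we identify a general property that permits space independent of $N$: long monotone subsequences are unlikely. One algorithm is optimal across a whole range of such inputs, with no knowledge of the distribution or of $N$.

## 1. INTRODUCTION

We consider the memory needed to summarize a sequence in one pass when the answers must be certain and the sequence is partly random.

The analysis of Greenwald and Khanna [6] allows their summary, which we call GK, to grow logarithmically with the input. In their experiments it did grow against an adversary that watched its contents, but not on randomly ordered data. They closed by asking which characteristics of a sequence are responsible for such savings. We study this question for all comparison-based algorithms that keep their guarantee, using the smoothed analysis of Spielman and Teng [15].

### 1.1 Quantile Estimation on Perturbed Data

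The input consists of distinct real observations $x_1,\dots,x_N$. An algorithm must meet three requirements.

1. It is *comparison-based*: it learns about an arriving observation only by comparing it with stored observations.
2. It makes one pass, so a discarded observation cannot be recovered.
3. It is *zero-error*: given $r\in\{1,\dots,N\}$, it returns a stored observation whose rank lies in $[r-\epsilon N,r+\epsilon N]$. This must hold for all inputs, however atypical, and all outcomes of its coins.

Let $s_t$ be the number of observations stored after step $t$. The *expected space* on a random input, drawn independently of the coins, is $\max_t\mathbf E s_t$. Our lower bounds allow unlimited control memory and advance knowledge of $N$ and of the distribution. Our algorithms use $O(1)$ counters per stored observation. Throughout, $\epsilon\le1/16$, $\epsilon N\ge2$, and $\log$ is to base 2.

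We consider the worst case over each of three classes of input.

**Shuffled input.** An adversary fixes a sequence. It is cut into $B$ consecutive blocks of equal length, and each block is permuted uniformly and independently.

**Noisy input.** An adversary fixes $a_1,\dots,a_N\in[0,1]$. Then $x_t=a_t+\sigma u_t$, where $0<\sigma\le1$ and the $u_t$ are independent and uniform in $(0,1)$.

**Mixed input.** A random sequence is *$\Lambda$-mixed*, for $\Lambda\ge1$, if for every $\ell$ and all $t_1<\dots<t_\ell$,
$$\Pr[x_{t_1}<\dots<x_{t_\ell}]\le\frac{\Lambda^\ell}{\ell!}\qquad\text{and}\qquad\Pr[x_{t_1}>\dots>x_{t_\ell}]\le\frac{\Lambda^\ell}{\ell!}.$$

No independence is assumed in the last class. A random permutation is $1$-mixed, and every sequence is $N$-mixed. Noisy input is $(2/\sigma)$-mixed, since any $\ell$ observations have joint density at most $\sigma^{-\ell}$ on $[0,2]^\ell$. Shuffled input is $B$-mixed: if $\ell_j$ of the positions lie in block $j$, each probability is at most $\prod_j1/\ell_j!\le B^\ell/\ell!$.

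### 1.2 Previous Work

The closest result is due to Cormode and Veselý [3]. Improving on Hung and Ting [11], they proved that deterministic comparison-based summaries need $\Omega(\frac1\epsilon\log(\epsilon N))$ space. Their adversary inspects the summary to decide where to place the next observations. An adversary that commits to its input before the perturbation and the coin tosses cannot do so.

If wrong answers are permitted with probability $\delta$, the dependence on $N$ disappears. Manku, Rajagopalan and Lindsay [13], and Felber and Ostrovsky [5], feed a sample to a deterministic summary. Karnin, Lang and Liberty [12] obtain space $O(\frac1\epsilon\log\log\frac1\delta)$ for a single query. Outside the comparison model, Gupta, Singhal and Wu [9] obtain $O(1/\epsilon)$ words deterministically over a bounded universe. Domes and Veselý [4] give a recent account of the area. We know of no earlier lower bound beyond $\Omega(1/\epsilon)$ for the expected space of zero-error randomized summaries.

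Guha and McGregor [8] study selection, with high probability, from random and nearly random orders. For a fully random order, [12] notes that $O(\frac1\epsilon\log\frac1\epsilon)$ initial observations can serve as pivots against which the rest are counted. Perturbations of order were studied for other combinatorial problems by Banderier, Beier and Mehlhorn [1].

### 1.3 Our Results

We establish the following bounds for comparison-based zero-error summaries.

| Input | Range | Optimal expected space |
|---|---|---|
| $\Lambda$-mixed | $\Lambda\ge8$ | $\Theta(\frac1\epsilon\log\min\{\Lambda/\epsilon,\ \epsilon N\})$ |
| Noise of width $\sigma$ | $\sigma\le\epsilon^2$ | $\Theta(\frac1\epsilon\log\min\{1/\sigma,\ \epsilon N\})$ |
| $B$ shuffled blocks | $B$ divides $N$ | $\Theta(\frac1\epsilon\log\min\{2B,\ \epsilon N\})$ |

The case $B=N$ has no perturbation, so randomization alone cannot improve the order of the GK bound. Nor does it help to shuffle within blocks as long as $N^{0.99}$. On the other hand, any fixed amount of noise removes the dependence on $N$.

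The first two upper bounds are attained by one randomized algorithm. It knows only $\epsilon$, answers queries at all times, and retains the worst-case space bound of GK. As in [13, 5], it runs a deterministic summary on a sample. Here, however, the sample only decides what to store, and ranks are certified against the entire sequence. The third upper bound is attained deterministically, given the block length.

The lower bounds use an input driven by a stack that occasionally retreats by a heavy-tailed random distance. A summary must prepare for retreats on many scales at once, and each scale costs it a stored observation.

## 2. THE NEW ALGORITHM

We use the main theorem of [6] as a black box. For each $\eta>0$ there is a deterministic comparison-based algorithm $\mathrm{GK}(\eta)$ that, after any number $m$ of observations, stores $O(\frac1\eta\log(2+\eta m))$ of them, with $O(1)$ counters each, and answers every rank query to within $\eta m$.

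We let $\eta$ be the largest power of two not exceeding $\epsilon/7$.

### 2.1 The Summary Data Structure

We begin with bookkeeping that can be attached to any comparison-based algorithm. We may assume that each arrival is compared with everything stored. For each stored $v$, we define sets $L(v)$ and $U(v)$ of observations known to be at most $v$ and at least $v$, respectively. We add sentinels $\pm\infty$, with $L(-\infty)=U(+\infty)=\emptyset$.

When $x$ arrives between consecutive stored values $a<b$, set
$$L(x)=L(a)\cup\{x\},\qquad U(x)=U(b)\cup\{x\}.$$
Also add $x$ to $L(v)$ for each stored observation $v>x$, and to $U(v)$ for each stored observation $v<x$. Discarding an observation changes no other sets. An implementation needs only the cardinalities, which amount to the rank bounds used in Section 3 of [6].

A *gap* is a pair $(a,b)$ of consecutive stored values, including sentinels. Its *load* is the number of observations so far that lie outside $L(a)\cup U(b)$. The following is a form of the indistinguishability argument of [11, 3].

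**PROPOSITION 1.** *If a deterministic algorithm answers every rank query at time $t$ to within $e$, on every input, then every gap at time $t$ has load at most $2e$.*

**PROOF.** Induction on arrivals shows that all members of $L(v)$ are at most $v$, and that $u\in L(u)\subseteq L(v)$ for stored observations $u\le v$.

We claim also that if $y<z$ have been compared and $z\in L(v)$, then $y\in L(v)$. When $x$ arrives, old pairs retain this property, also for $v=x$, which inherits it from its predecessor. Consider a new pair. If $z=x\in L(v)$, then $y$ is stored and $y<v$, so $y\in L(v)$. If $y=x$ and $z\in L(v)$, then $x<v$, so $x$ is added to $L(v)$. This proves the claim. The symmetric statements hold for $U$.

Now let $G$ be the set counted by the load of $(a,b)$. Reassign values so that $L(a)$ lies below $G$ and $G$ lies below $U(b)$, preserving the order within each set. By the claim, no comparison changes, so the execution is the same. In the new input, $G$ occupies $|G|$ consecutive ranks and contains nothing stored. A query for its middle rank has error at least $|G|/2$. □

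**Staircases.** A *staircase* is a set of positions of the form $\{i:x_i\le F_i\}$ with $F$ nondecreasing, or $\{i:x_i\ge F_i\}$ with $F$ nonincreasing. The $F_i$ may be infinite. We identify observations with their positions.

**PROPOSITION 2.** *At time $t$, each $L(v)$ and $U(v)$ is a staircase of $x_1,\dots,x_t$.*

**PROOF.** Inductively, $L(v)=\{i:x_i\le F_i\}$ for some $F_1\le\dots\le F_t=v$. At an arrival $x$, append $v$ to the sequence of each old $v$. For $x$ itself, append $x$ to the old sequence of its predecessor. The argument for $U$ is symmetric. □

**Answering Quantile Queries.** Let $C(\theta)$ count the members of a set of $m$ observations that are at most $\theta$. A *sketch with error $e$* is a subset with positive integer weights summing to $m$, whose weighted count $\hat C$ satisfies $C-e\le\hat C\le C$.

To answer rank $r$, return the least $v$ with $\hat C(v)\ge r$. Its rank lies in $[r,r+e]$. The union of sketches of disjoint sets is a sketch, and the errors add.

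If all loads are at most $e$ and we also keep the maximum observation, we have a sketch with error $e$. Put $\hat C(\theta)=m$ from the maximum onward. Otherwise put $\hat C(\theta)=|L(a)|$, where $(a,b)$ is the gap with $a\le\theta<b$. This is valid because $|L(a)|\le C(\theta)\le m-|U(b)|$.

**Epochs and Phases.** For $M=1,2,4,\dots$, the positions $M,\dots,2M-1$ form an *epoch*. An epoch is divided online into consecutive, possibly empty, *phases* $i=1,2,\dots$. Define
$$n_i=\eta^{-2^i},\qquad p_i=\min\{1,n_i/M\}.$$

Phase $i$ starts a fresh copy of $\mathrm{GK}(\eta)$ and gives it each observation independently with probability $p_i$. The phase stores what this copy stores, and separately keeps its own maximum. It maintains $|L(v)|$ and $|U(v)|$ with respect to *all* of its observations, sampled or not. When the phase contains $m$ observations, we require
$$\text{every load}\ \le\ 2\eta m+\eta M2^{-i}.\tag{1}$$

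The summary consists of the current phase and an *archive* of sketches covering everything earlier.

### 2.2 Operations

#### 2.2.1 External Operations

**QUANTILE($r$).** Answer from the union of the archive and the sketch of the current phase.

**INSERT($x$).** Process $x$ on a copy of the current phase. Keep the copy if it satisfies (1). Otherwise CLOSE the unmodified phase and retry $x$ in the next one. Figure 1 gives the details.

#### 2.2.2 Internal Operations

**PRUNE.** Given a sketch of $m\ge1$ observations, round each value of $\hat C$ other than $m$ down to a multiple of $\lceil\eta m\rceil$. At most $1/\eta+1$ observations retain weight, and the error grows by at most $\eta m$. Combining and pruning in this way is standard; see [7].

**CLOSE.** If the current phase is nonempty, PRUNE its sketch and add the result to the archive.

```
To insert the t-th observation x:
  if t is a power of two then
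     CLOSE the current phase, if any;
     replace the archive, if nonempty, by PRUNE(its union);
     M = t; i = 1; start phase i;
  repeat
     process x on a copy of phase i;
     if the copy satisfies (1) then keep the copy and return;
     CLOSE phase i; i = i + 1; start phase i;
```
**Figure 1: Inserting an observation.**

### 2.3 Analysis

**LEMMA 1.** *For every input and all coins, the summary at time $t$ has error at most $\epsilon t$ and size $O(\frac1\epsilon\log(2+\epsilon t))$.*

**PROOF.** A phase with $p_i=1$ never violates (1), by Proposition 1. Since $n_i\ge2^i/\eta$, an epoch has $O(\log(2+\eta M))$ phases. The archive holds $O(1/\eta)$ observations for each of these, and $O(1/\eta)$ for all earlier epochs together. The size bound now follows from that of GK.

The values of $M$ used so far sum to at most $2t$. Hence the right sides of (1) sum to at most $4\eta t$ over all phases. Pruning closed phases adds at most $\eta t$, and pruning between epochs adds at most $2\eta t$. The total is at most $7\eta t\le\epsilon t$. □

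We next show that on mixed input a small sample estimates the sizes of all staircases. Let $P$ contain each position of an epoch independently with probability $p$, and define
$$\operatorname{disc}(P)=\max_S\left|\frac{|S\cap P|}{p}-|S|\right|,$$
where $S$ ranges over the staircases of the epoch.

**LEMMA 2.** *If the input is $\Lambda$-mixed and $n=pM\ge2$, then*
$$\mathbf E\operatorname{disc}(P)=O\big(M(\Lambda/n)^{1/4}\sqrt{\log n}\big).$$

**PROOF.** Let $\lambda$ be the length of the longest monotone subsequence of the sample. The usual first-moment estimate (see [10]) gives
$$\Pr[\lambda\ge\ell]\le2\binom M\ell p^\ell\frac{\Lambda^\ell}{\ell!}\le2\left(\frac{9\Lambda n}{\ell^2}\right)^{\ell}.$$
This is at most $2\cdot4^{-\ell}$ for $\ell\ge6\sqrt{\Lambda n}$. Thus $\mathbf E\lambda=O(\sqrt{\Lambda n})$.

For a staircase $S$ of the first kind, the set $S\cap P$ is determined by its left-to-right maxima. Indeed, $j\in P$ belongs to $S$ exactly when $x_j\le x_i$ for one of these maxima with $i\le j$. The maxima form an increasing subsequence. The second kind is symmetric, so there are at most $2(|P|+1)^\lambda$ distinct sets $S\cap P$.

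We use two standard inequalities [2], with independent uniform signs $\xi_i$. For a fixed input, symmetrization gives
$$\mathbf E\operatorname{disc}(P)\le\frac2p\,\mathbf E\max_S\Big|\sum_{i\in S\cap P}\xi_i\Big|.$$
For a fixed family of $q$ subsets of $P$, the expected maximum over the signs is at most $\sqrt{2|P|\ln(2q)}$. Here $\ln(2q)\le3\lambda\ln(|P|+1)$ whenever $P\ne\emptyset$. Averaging over the input and applying Cauchy–Schwarz, we get
$$\mathbf E\operatorname{disc}(P)\le\frac2p\sqrt{6\,\mathbf E\lambda\cdot\mathbf E\big[|P|\ln(|P|+1)\big]}.$$
The last expectation equals $n\,\mathbf E\ln(Y+2)$ for $Y\sim\mathrm{Bin}(M-1,p)$, and so is at most $n\ln(n+2)$. The lemma follows. □

For each $i$, imagine the coins of phase $i$ tossed in advance at every position of the epoch. This gives independent samples $P_1,P_2,\dots$.

**LEMMA 3.** *If phase $i+1$ is started, then $\operatorname{disc}(P_i)>\eta M2^{-i}/7$.*

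**PROOF.** Write $d=\operatorname{disc}(P_i)$. Consider the copy of phase $i$ that violates (1). Let $I$ be its interval of positions, let $m=|I|$, and let $(a,b)$ be the offending gap.

Each of $I$, $L(a)$ and $U(b)$ is the difference of two nested staircases of the epoch. For $I$, these are two suffixes. For $L(a)$, extend the sequence $F$ of Proposition 2 by $-\infty$ before $I$ and by $+\infty$ after $I$, and then remove the suffix after $I$. The set $U(b)$ is treated symmetrically. Thus the sample estimates each of the three cardinalities to within $2d$.

The sets of Section 2.1 for the run of GK on the sample alone are $L(a)\cap P_i$ and $U(b)\cap P_i$. By Proposition 1,
$$|I\cap P_i|-|L(a)\cap P_i|-|U(b)\cap P_i|\le2\eta|I\cap P_i|.$$
Dividing by $p_i$ shows that the load in the phase is at most $2\eta(m+2d)+6d\le2\eta m+7d$. Since (1) fails, $7d>\eta M2^{-i}$. □

**THEOREM 1.** *The algorithm is zero-error and always uses $O(\frac1\epsilon\log(\epsilon N))$ space. On every $\Lambda$-mixed input its expected space is $O(\frac1\epsilon\log(\Lambda/\epsilon))$.*

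**PROOF.** The first statement follows from Lemma 1. For the second, fix an epoch and let $i_0$ be least with $n_{i_0}\ge(\Lambda/\eta)^{16}$. For $i\ge i_0$, Lemmas 2 and 3 and Markov's inequality give
$$\Pr[\text{phase }i+1\text{ is started}]=O\big(2^i\eta^{-1}(\Lambda/n_i)^{1/4}\sqrt{\log n_i}\big)=O(n_i^{-1/8}).$$
Here we used $2^i\le\log n_i$. If $p_i=1$, the probability is zero.

During phase $i$, the space is $O(\frac1\eta(i+\log(2+|P_i|)))$. Whether this phase is started is independent of $P_i$, and $\mathbf E|P_i|\le n_i$. The expected peak space in the epoch is therefore at most
$$\sum_i\Pr[\text{phase }i\text{ is started}]\cdot O(\eta^{-1}\log n_i).$$
The terms with $i\le i_0$ are bounded by a geometric series with sum $O(\eta^{-1}\log(\Lambda/\eta))$. Since $n_{i+1}=n_i^2$, the others sum to $O(1/\eta)$. □

## 3. MATCHING BOUNDS

We first construct a hard distribution and then place it in each of the three input classes. We will also use the trivial bound $s_N\ge1/(3\epsilon)$, which holds because one observation can answer at most $2\epsilon N+1$ ranks.

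### 3.1 Hard Input

Let $T$ be an integer with $520\le T\le\epsilon N$, and put
$$k=\lfloor1/(16\epsilon)\rfloor,\qquad J=\lfloor\log_{65}(T/8)\rfloor.$$
Then $k\ge1/(32\epsilon)$ and $J\ge1$. Divide the positions in any way into $T$ consecutive *rounds*, each of length at least $N/(2T)$.

**The Stack.** We construct a random order on $T$ *cells*. At the start of round $i$, push cell $i$ onto a stack that is initially empty. Place this cell, in the order, above all other cells on the stack and below all cells already popped. After the round, pop $D_i$ cells, or the whole stack if it has fewer. The $D_i$ are independent, with
$$\Pr[D_i=65^j]=\frac1{8J\cdot65^j}\qquad(0\le j<J),$$
and $D_i=0$ otherwise. Thus $\mathbf ED_i=1/8$. At every moment, the order lists the stack from bottom to top, followed by the popped cells. Let $\pi(i)\in\{0,\dots,T-1\}$ be the final place of cell $i$.

**The Observations.** Divide $[0,1]$ into $k$ equal *lanes*, each holding a copy of the cells in this order. An observation in round $i$ picks a uniform lane $h_t\in\{0,\dots,k-1\}$ and a uniform point of cell $i$ in that lane:
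$$x_t=\frac{h_tT+\pi(i)+u_t}{kT}.\tag{2}$$
All the $h_t$, all the $u_t\in(0,1)$, and all the $D_i$ are independent.

The relative order of the observations through round $i$ depends on the pops only through $D_1,\dots,D_{i-1}$. A comparison-based algorithm therefore chooses what to hold at the end of round $i$ independently of $D_i$.

Fix a zero-error algorithm and one lane. Let $z_i$ be the number of observations from this lane that are stored at the end of round $i$. A cell becomes *lost* at the first round after whose pop it is still on the stack, and neither it nor any cell above it on the stack contains a stored observation of the lane. Let $\theta$ be the point of the lane that separates the final stack from the popped cells.

**LEMMA 4.** *Every observation of the lane that lies in a lost cell of the final stack counts toward the load, at time $N$, of the gap containing $\theta$.*

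**PROOF.** Let $y$ be such an observation. When its cell becomes lost, every stored $v\ge y$ lies in a popped cell or in a higher lane, and hence above $\theta$. At that moment, then, $y\in L(v)$ implies $v>\theta$.

This implication persists, since a later observation $x$ acquires $y$ in $L(x)$ only from a predecessor smaller than $x$. Let $(a,b)$ be the final gap containing $\theta$. Then $y\notin L(a)$ because $a<\theta$, and $y\notin U(b)$ because $y<\theta<b$. □

The next lemma shows that most cells are lost unless the algorithm stores observations at many scales of depth.

**LEMMA 5.** *The expected number of lost cells in the final stack is at least*
$$\frac{5T}8-\frac1J\sum_{i=1}^T\mathbf Ez_i.$$

**PROOF.** Measure depths at the end of each round, before its pop, with the top cell at depth 1. For $0\le j<J$, *layer* $j$ consists of the $64\cdot65^j$ depths in $(65^j,65^{j+1}]$. A layer is *occupied* if one of its cells contains a stored observation of the lane. In each round, give every cell in layer $j$ a charge of
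$$\omega_j=\frac1{64J\cdot65^j}.$$

Each layer receives total charge at most $1/J$ in a round, and at most $z_i$ layers are occupied in round $i$. So the total charge given in occupied layers is at most $\sum_iz_i/J$.

Now consider a cell that is not yet lost and lies in an unoccupied layer $j$ in round $i$. If $D_i=65^j$, the pop removes exactly the cells above that layer, and the cell becomes lost. Conditional on the coins, the earlier pops and the comparisons so far, this event has probability $8\omega_j$. Each of the $T$ cells becomes lost at most once. Hence the expected total charge given to not-yet-lost cells in unoccupied layers is at most $T/8$.

Call a cell *deep* if it lies in the final stack below the top $65^J$ cells. The depth of a cell starts at 1 and grows by at most 1 per round. A deep cell has therefore visited every depth of every layer, and has collected charge at least 1. If it is never lost, all of its charge is of the two kinds just bounded. Consequently
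$$\mathbf E[\text{number of deep cells never lost}]\le\frac T8+\frac1J\sum_i\mathbf Ez_i.$$
The expected number of deep cells is at least $T-\sum_i\mathbf ED_i-65^J\ge3T/4$. Subtracting proves the lemma. □

**THEOREM 2.** *On the input (2), every comparison-based zero-error algorithm, deterministic or randomized, stores in expectation at least*
$$\frac{kJ}8=\Omega\Big(\frac1\epsilon\log T\Big)$$
*observations, on average over the ends of the $T$ rounds.*

**PROOF.** Suppose some lane has $\frac1T\sum_i\mathbf Ez_i<J/8$. By Lemma 5, its final stack contains more than $T/2$ lost cells in expectation.

Put $w=N/(2Tk)$, so that $w\ge8$. The number $X$ of observations in any one cell of the lane is binomial, with some mean $\mu\ge w$. Therefore
$$\mathbf E(w-X)^+\le\frac w\mu\,\mathbf E(\mu-X)^+\le\frac w\mu\cdot\frac{\sqrt\mu}2\le\frac w4.$$
Any set of cells contains at least $w$ observations per cell, less the total shortfall $\sum(w-X)^+$ over all $T$ cells. By Lemma 4, the gap containing $\theta$ has expected load greater than
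$$\frac{wT}2-\frac{wT}4=\frac N{8k}\ge2\epsilon N.$$
But Proposition 1 applies for every setting of the coins, and bounds this load by $2\epsilon N$. Thus every lane has $\frac1T\sum_i\mathbf Ez_i\ge J/8$. Summing over the $k$ lanes completes the proof. □

In the applications below, whenever the chosen $T$ is less than 520, the logarithm in the claimed lower bound is $O(1)$ and the trivial bound suffices.

### 3.2 Mixed Input

**LEMMA 6.** *The input (2) is $4(1+T/k)$-mixed.*

**PROOF.** Fix $\pi$ and $\ell$ positions. For their observations to increase, their lanes must be nondecreasing. This has probability $\binom{\ell+k-1}{\ell}k^{-\ell}$. If $\ell\le k$, it is at most $2^\ell/\ell!$, which suffices.

If $\ell>k$, it is at most $(4/k)^\ell$. Given nondecreasing lanes, the pair (lane, round) takes at most $k+T$ values along the positions, because both coordinates are monotone. Observations with the same pair are in uniformly random order, independently across pairs. If the multiplicities are $\ell_1,\ell_2,\dots$, the conditional probability of increase is at most $\prod_j1/\ell_j!\le(k+T)^\ell/\ell!$. Multiplying gives the claim. The decreasing case is symmetric. □

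**THEOREM 3.** *For $\Lambda\ge8$, the optimal expected space on $\Lambda$-mixed inputs is $\Theta(\frac1\epsilon\log\min\{\Lambda/\epsilon,\epsilon N\})$.*

**PROOF.** The upper bound is Theorem 1. For the lower bound, take $T=\lfloor\min\{\Lambda/(256\epsilon),\epsilon N\}\rfloor$ in Theorem 2. Then $4(1+T/k)\le4+\Lambda/2\le\Lambda$, so Lemma 6 applies. □

### 3.3 Noisy Input

**THEOREM 4.** *The optimal expected space on noisy inputs is*
$$\Omega\Big(\frac1\epsilon\log\big(2+\min\{\epsilon/\sigma,\epsilon N\}\big)\Big)\quad\text{and}\quad O\Big(\frac1\epsilon\log\min\{1/(\epsilon\sigma),\epsilon N\}\Big).$$
*For $\sigma\le\epsilon^2$ it is $\Theta(\frac1\epsilon\log\min\{1/\sigma,\epsilon N\})$.*

**PROOF.** The upper bound is Theorem 1 with $\Lambda=2/\sigma$.

For the lower bound, take $T=\lfloor\min\{\epsilon/\sigma,\epsilon N\}\rfloor$, and put $a_t=(h_tT+\pi(i))/(kT)$ for $t$ in round $i$. Since $\sigma\le1/(kT)$, the values $a_t+\sigma u_t$ have the same relative order as (2). So Theorem 2 applies on average over $(a_t)$, and its bound holds for some fixed sequence $(a_t)$.

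Finally, if $\sigma\le\epsilon^2$, then $\sigma^{-1/2}\le\epsilon/\sigma\le1/(\epsilon\sigma)\le\sigma^{-3/2}$. □

### 3.4 Shuffled Input

For small $B$, Theorem 1 leaves an extra term $\frac1\epsilon\log\frac1\epsilon$. We remove it with a deterministic routine for one block. Its nodes have limited capacity, as in the q-digest [14], but its intervals are chosen from the data.

**LEMMA 7.** *Given $W$, a deterministic algorithm builds a sketch with error $\eta W$ of any $W$ observations. If their order is uniformly random, its expected peak space is $O(1/\eta)$.*

**PROOF.** We grow a tree of open intervals whose root, at depth 0, is the whole line. A node at depth $d$ counts and discards the first $c_d$ observations that it receives. It stores the next $q_d$ as pivots. These cut its interval into $q_d+1$ children, to which it passes all further observations. We set
$$c_0=0,\quad q_0=1/\eta,\qquad c_d=\lfloor\eta W2^{-d}\rfloor,\quad q_d=14\quad(d\ge1).$$

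We also keep the maximum observation. To form the sketch, give each pivot weight 1. Credit the count of each node to its right endpoint, or to the maximum if that endpoint is infinite. The count at a point $\theta$ is never too large, and it falls short only through nodes whose intervals contain $\theta$. There is at most one such node at each depth, so the error is at most $\sum_dc_d\le\eta W$.

Now let the order be random, and let $m_v$ be the total number of observations that node $v$ receives. Given which observations these are, their order is uniform. Suppose $v$ stores $q$ pivots and passes on $m$ observations. The pivots are a uniform $q$-subset of these $m+q$ observations, so the sizes of the children form a uniform composition of $m$ into $q+1$ nonnegative parts. The expected sum of their squares is
$$\frac{2m(m-1)}{q+2}+m\le\frac{2(m+q)^2}{q+2}\le\frac{2m_v^2}{q+2}.$$
By induction, $\mathbf E\sum m_v^2\le2\eta W^28^{-(d-1)}$, where the sum is over nodes at depth $d\ge1$.

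Such a node stores a pivot only if $m_v>\eta W2^{-d}$. The expected number of nodes at depth $d$ that do so is therefore at most $16\cdot2^{-d}/\eta$. Summing over $d$ proves the lemma. □

**THEOREM 5.** *For every $B$ dividing $N$, the optimal expected space on shuffled inputs is $\Theta(\frac1\epsilon\log\min\{2B,\epsilon N\})$. Given $N$ and $B$, a deterministic algorithm attains it.*

**PROOF.** For the lower bound, take $T=\lfloor\min\{B,\epsilon N\}\rfloor$. Make each round a union of at least $\lfloor B/T\rfloor\ge B/(2T)$ blocks. Given $\pi$, the observations of a round in (2) are independent and identically distributed, so shuffling within blocks preserves the distribution. By Theorem 2 and averaging, some fixed sequence requires the claimed expected space after shuffling.

For the upper bound, use GK directly if $B>\epsilon N$. Otherwise let $W=N/B$ and apply Lemma 7 to each block in turn. At the end of a block, form $1/\eta$ *tokens*, the $j$th being the least $v$ with $\hat C(v)\ge j\eta W$. Feed the tokens to one global copy of $\mathrm{GK}(\eta)$, breaking ties by arrival, and discard the tree. This copy sees $B/\eta$ tokens, so the total expected space is $O(\frac1\eta\log(2B))$.

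With weight $\eta W$ each, the tokens never overcount, and they undercount by at most $2\eta N$ in total. To answer rank $r$, request token rank $j=\lceil r/(\eta W)\rceil$. GK returns a token of rank $j'$ with $|j'-j|\le B$. The rank $r'$ of its value in the input satisfies
$$r-\eta N\le j'\eta W\le r'\le(j'-1)\eta W+2\eta N+1\le r+3\eta N+1.$$
Since $\eta\le\epsilon/7$ and $\epsilon N\ge2$, the error is at most $\epsilon N$ on every input. □

## 4. CONCLUDING REMARKS

For comparison-based summaries, the logarithm in the bound of Greenwald and Khanna is needed whenever the answers must be certain. It remains when the algorithm is randomized, when it knows the input distribution, and when long stretches of the input are shuffled. The dependence on $N$ disappears when monotone patterns are limited as in a $\Lambda$-mixed sequence with fixed $\Lambda$. Even so, for $N\ge\epsilon^{-2}$, an 8-mixed input can require $\Omega(\frac1\epsilon\log\frac1\epsilon)$ space, whereas a uniformly random order requires only $O(1/\epsilon)$.

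Several questions are left open. The bounds of Theorem 4 do not match throughout the range $\sigma>\epsilon^2$, where they can differ by a factor of order $\log\frac1\epsilon$. We have not shown that the upper bounds for noisy and mixed inputs can be attained without coins. Finally, our results concern the best possible summary, and they do not determine the space used by GK itself on these inputs.
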